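\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pee}{\mathcal{P}}
\newcommand{\Jay}{\mathscr{J}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title{Evolution of mixed strategies in auctions\\ and other rank-order games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hynd attached to each Gaussian measure a flow of mixed strategies whose time averages approach equilibrium in continuous, monotone games. We show that for Wiener measure, the flow solves standard symmetric models of bidding and pricing, which are discontinuous and in general not monotone, and that no averaging is needed. Whenever a player's cost is a continuous function of her action and her rank which is quasiconcave in the rank, every trajectory converges to a Nash equilibrium. In first-price auctions with independent private values, we obtain a rate which holds for every distribution of values. In all-pay auctions and in the Varian and Burdett--Judd models of price dispersion, equilibrium is reached exactly in finite time.
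\end{abstract}

\section{Introduction}
Consider a contest in which each of $N\ge 2$ players submits a bid in $S=[0,1]$. Everyone pays her own bid, and the highest bidder receives a prize worth $1$, with ties settled by a fair lottery. A {\it mixed strategy} is an element of $\Pee$, the set of Borel probability measures on $S$. If a player's rivals draw their bids independently from an atomless $\mu\in\Pee$, her expected cost of bidding $s$ is
\be\label{allpay}
f(s,\mu)=s-\mu([0,s])^{N-1}.
\ee
A {\it symmetric Nash equilibrium} is a strategy $\mu$ which is concentrated on the minimizers of $f(\cdot,\mu)$. In this game, known as the all-pay auction, it is given by $\mu([0,s])=s^{1/(N-1)}$.

Competition in prices has a similar structure. Suppose each of $N$ sellers has $\alpha$ captive customers, and $\beta$ further customers buy from whoever is cheapest. A seller who charges $1-s$ then has the cost, or negative profit,
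\be\label{sales}
f(s,\mu)=-(1-s)\left(\alpha+\beta\mu([0,s])^{N-1}\right).
\ee
This is Varian's model of sales \cite{Varian}. Its equilibrium is again mixed, which is a standard explanation of why identical goods sell at different prices. The question we study is whether players who keep adjusting their mixed strategy in the direction of lower cost will find equilibria like these.

\subsection{Previous work}
Let $G(\mu,\nu)$ be the cost of playing $\nu$ when everyone else plays $\mu$. In the examples above,
\be\label{Gdef}
G(\mu,\nu)=\int_Sf(s,\mu)\,d\nu(s).
\ee
An {\it equilibrium} is a $\mu\in\Pee$ which minimizes $G(\mu,\cdot)$. Equivalently, $0$ belongs to
$$
\partial_\nu G(\mu,\mu)=\Big\{\psi\in C(S): G(\mu,\nu)\ge G(\mu,\mu)+\int_S\psi\,d(\nu-\mu)\ \text{ for all }\nu\in\Pee\Big\}.
$$
Hynd \cite{Hynd} used a nondegenerate Gaussian measure $\eta$ on $C(S)$ to embed $\Pee$ in a Hilbert space $H\subset L^2(C(S),\eta)$. With the covariance operator $\Jay:H\to C(S)$, he introduced the flow
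\be\label{flow}
\Jay\dot\zeta(t)+\partial_\nu G(\zeta(t),\zeta(t))\ni0,
\ee
in which each player performs steepest descent on her own cost in the metric of $H$. He showed that if $G$ is weak* continuous, convex in $\nu$ and monotone, then the Ces\`aro means of $\zeta$ converge to an equilibrium. For costs of the form \eqref{Gdef}, his monotonicity hypothesis is
\be\label{mono}
\int_S(f(s,\mu)-f(s,\nu))\,d(\mu-\nu)(s)\ge0.
\ee
The proof rests on the ergodic theorem of Baillon and Br\'ezis \cite{BB} and works equally well for every $\eta$. An example in \cite{Hynd} shows that $\zeta$ itself can cycle forever. Later algorithms on spaces of measures, such as those of \cite{BEVZ,DZ}, also rely on monotone or convex-concave structure.

Auctions lie outside this theory. Their costs jump at ties, and \eqref{mono} can fail badly. For instance, take $N=2$ in \eqref{sales} and atomless $\mu,\nu$ with distribution functions $u,v$. An integration by parts gives
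\be\label{anti}
\int_S(f(s,\mu)-f(s,\nu))\,d(\mu-\nu)(s)=-\frac\beta2\int_0^1(u-v)^2ds,
\ee
which has the wrong sign whenever $\mu\ne\nu$.

The literature on learning reflects this difficulty. Hopkins and Seymour \cite{HS} asked whether adaptive sellers can learn a dispersed price equilibrium, and found stability only in some cases. Lahkar \cite{Lahkar} showed that in a finite version of the Burdett--Judd model \cite{BJ}, dispersed equilibria are unstable under perturbed best response dynamics. For first-price auctions with private values, gradient methods are observed to converge. However, Bichler, Lunowa, Oberlechner, Pieroth and Wohlmuth \cite{BLOPW} showed that even the symmetric problem satisfies neither monotonicity nor the weaker Minty condition, so the usual convergence proofs do not apply. The guarantees of Ahunbay and Bichler \cite{AB} for first-price auctions concern averaged play and restrict the distribution of values or the bidding strategies.

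\subsection{Rank-order games}
For $\mu\in\Pee$ and $s\in S$, define the interval of ranks
$$
I_\mu(s)=\big[\mu([0,s)),\,\mu([0,s])\big].
$$
We write $\av_Ih$ for the average of a continuous function $h$ over a closed interval $I$, which is $h(q)$ if $I=\{q\}$. A {\it rank-order game} is specified by a continuous $g:[0,1]^2\to\R$, where $g(s,q)$ is the cost of taking action $s$ and being ranked above a fraction $q$ of the population. Ties are broken at random, so
\be\label{fdef}
f(s,\mu)=\av_{I_\mu(s)}g(s,\cdot),
\ee
and $G$ is given by \eqref{Gdef}. Our only structural assumption is that
\be\label{QC}
q\mapsto g(s,q)\ \text{ is quasiconcave for each } s\in S.
\ee
That is, the sets $\{q:g(s,q)\ge c\}$ are intervals. This holds in particular if a higher rank is never worse. Nothing beyond continuity is asked of the dependence on $s$.

Formula \eqref{fdef} describes a static mean field game, and it covers symmetric $N$-player games as well. If a player pays $c_k(s)$ when she chooses $s$ and finishes ahead of exactly $k$ rivals, her expected cost is \eqref{fdef} with
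$$
g(s,q)=\sum_{k=0}^{N-1}\binom{N-1}{k}q^k(1-q)^{N-1-k}c_k(s).
$$
This function satisfies \eqref{QC} whenever $c_k(s)$ is monotone in $k$ for each $s$.

\subsection{Convergence results}
We take $\eta$ to be Wiener measure, with a standard normal starting point. As we will see, \eqref{flow} then says formally that the distribution function $u(t,\cdot)$ of $\zeta(t)$ solves
\be\label{claw}
\partial_tu=\partial_s\big(g(s,u)\big)
\ee
on the support of $\zeta(t)$. This is a scalar conservation law. Such equations need not contract the $L^2$ distance between distribution functions, which is the metric of $H$. They do contract the $L^1$ distance, which is the Wasserstein distance $W_1$. We will show that this property holds for the full inclusion \eqref{flow}, with its atoms, gaps and ties, and that it can take the place of \eqref{mono}.

Atoms can travel under \eqref{claw}, and a traveling atom has infinite speed in $H$. We therefore construct the flow as a limit of the implicit steps
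\be\label{step}
\Jay\Big(\frac{\mu-\mu^0}{\tau}\Big)+\partial_\nu G(\mu,\mu)\ni0.
\ee

\begin{thm}\label{ThmOne}
Suppose $g$ is continuous and satisfies \eqref{QC}.

$(i)$ For each $\tau>0$ and $\mu^0\in\Pee$, \eqref{step} has exactly one solution $\mu=R_\tau\mu^0\in\Pee$. The limits
$$
T_t\mu^0=\lim_{k\to\infty}(R_{t/k})^k\mu^0
$$
exist and form a continuous semigroup on $\Pee$ which preserves the stochastic order and does not increase $W_1$ distances. Every solution $\zeta:[0,\infty)\to\Pee$ of \eqref{flow} which is locally absolutely continuous in $H$ satisfies $\zeta(t)=T_t\zeta(0)$.

$(ii)$ For every $\mu^0\in\Pee$, $T_t\mu^0$ converges weak* to an equilibrium as $t\to\infty$. So does $(R_\tau)^k\mu^0$ as $k\to\infty$, for every $\tau>0$.
\end{thm}

The equilibrium is not assumed to be unique. Our second theorem allows private information. Suppose the players have independent values in $[0,1]$, drawn from an arbitrary law with quantile function $\theta$. A player with value $\vartheta$, bid $s$ and rank $q$ earns $(\vartheta-s)w(q)$, where
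\be\label{wcond}
w\in C^1([0,1])\ \text{ is nonnegative, strictly increasing and convex}.
\ee
The first-price auction is the case $w(q)=q^{N-1}$. Following Milgrom and Weber \cite{MW}, we regard a strategy as a joint law $\pi$ of value and bid. The least cost at which a player can bid with distribution $\nu$ against rivals who bid with distribution $\mu$ is
\be\label{Gtilde}
\widetilde G(\mu,\nu)=\min_\pi\int(s-\vartheta)\av_{I_\mu(s)}w\;d\pi(\vartheta,s),
\ee
where $\pi$ ranges over couplings of the law of values with $\nu$. This function is convex in $\nu$, and we can consider \eqref{flow} with $\widetilde G$ in place of $G$.

\begin{thm}\label{ThmTwo}
Suppose $w$ satisfies \eqref{wcond}. For every law of values, the conclusions of Theorem \ref{ThmOne} hold for $\widetilde G$. The equilibrium $\mu^*$ is unique, and it is the distribution of the Bayes--Nash bids
$$
X^*(q)=\frac1{w(q)}\int_0^q\theta(p)w'(p)\,dp .
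$$
Moreover, for all $\mu^0\in\Pee$ and $r\in[0,1]$,
\be\label{rate}
W_1(T_t\mu^0,\mu^*)\le r+\int_0^1\min\Big\{1,\frac{w(r)-w(0)}{w(q)}\Big\}dq\qquad\text{whenever}\quad t\ge\int_r^1\frac{dq}{w(q)}.
\ee
In particular, the following hold.

$(i)$ In a first-price auction with $N$ bidders,
$$
W_1(T_t\mu^0,\mu^*)\le\begin{cases}(2+t)e^{-t},&N=2,\\ 3\,(1+(N-2)t)^{-1/(N-2)},&N\ge3.\end{cases}
$$

$(ii)$ If $w(0)>0$, then $T_t\mu^0=\mu^*$ for all $t\ge\int_0^1dq/w(q)$.
\end{thm}

Part $(ii)$ applies to Varian's model, where $\theta\equiv1$ and $w(q)=\alpha+\beta q^{N-1}$ with $\alpha,\beta>0$. So in spite of \eqref{anti}, sellers reach the dispersed equilibrium exactly, from any starting point. It also applies to the Burdett--Judd model with fixed consumer behavior. There a fraction $\alpha_k$ of consumers compare $k\le N$ prices, $0<\alpha_1<1$, and $w(q)=\sum_kk\alpha_kq^{k-1}$. A nonconstant $\theta$ corresponds to sellers with private marginal costs $1-\vartheta$. In Theorem \ref{ThmThree} below, we prove finite time convergence for a class of contests which includes \eqref{allpay}.

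To our knowledge, these are the first proofs that a gradient flow converges from every initial strategy in symmetric first-price auctions with an arbitrary law of values, or in these pricing models for all such parameters. We stress that \eqref{flow} describes a single population, or $N$ players who start from a common strategy. We make no claims about asymmetric players.

Several of our tools have a history. The $L^1$ contraction for conservation laws is due to Kruzhkov \cite{Kruzhkov}, and their treatment as accretive evolutions is due to Crandall \cite{Crandall}. Bolley, Brenier and Loeper \cite{BBL} studied solutions which are distribution functions. Friedman and Ostrov \cite{FO} found shock waves in population games under a different dynamic, in which each agent moves her pure action up the payoff gradient. On a finite grid of bids, Kumar, Schneider and Sivan \cite{KSS} observed that a first-price bidder's utility is concave in her cumulative bid probabilities, and they analyzed gradient ascent in these variables for a single bidder. This is a discrete form of the geometry used here.

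Section \ref{prelim} computes the objects of \cite{Hynd} for Wiener measure and recalls the Crandall--Liggett theorem. We prove Theorem \ref{ThmOne} in section \ref{ranksect}, estimate the speed of convergence in section \ref{speedsect}, and prove Theorem \ref{ThmTwo} in section \ref{valuesect}. The appendices give an explicit scheme on a finite grid and some exact trajectories.

\section{Preliminaries}\label{prelim}
\subsection{Distribution and quantile functions}
For $\mu\in\Pee$, we write
$$
u(s)=\mu([0,s]),\qquad u^-(s)=\mu([0,s)),\qquad X(q)=\min\{s:u(s)\ge q\}\quad(0<q<1).
$$
The corresponding functions for $\nu$ are $v$, $v^-$ and $Y$, and indices on a measure carry over to these functions. Note that $u$ is upper semicontinuous and $u^-$ is lower semicontinuous. Also, $X(q)\le s$ exactly when $q\le u(s)$, and we always have $X(q)\in\spt\mu$ and $q\in I_\mu(X(q))$. By Fubini's theorem,
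\be\label{area}
\int_0^1(u-v)_+\,ds=\int_0^1(Y-X)_+\,dq.
\ee
The stochastic order $\mu\preceq\nu$ means $X\le Y$, or equivalently $u\ge v$. The distance
$$
W_1(\mu,\nu)=\int_0^1|u-v|\,ds=\int_0^1|X-Y|\,dq
$$
metrizes weak* convergence. So $\mu\mapsto u$ identifies $\Pee$ with a compact subset of $L^1(0,1)$.

The map $X$ pushes Lebesgue measure forward to $\mu$. It equals $s$ on the interior of $I_\mu(s)$, and $I_\mu(X(q))=\{q\}$ unless $X(q)$ is an atom. Hence
\be\label{total}
G(\mu,\mu)=\int_Sf(s,\mu)\,d\mu(s)=\int_0^1g(X(q),q)\,dq .
\ee
In particular, $\mu\mapsto G(\mu,\mu)$ is continuous even though $G$ may not be. We also note that $f(\cdot,\mu)$ is continuous at every point which is not an atom of $\mu$.

\subsection{Wiener measure}
Let $\eta$ be the law on $C(S)$ of $s\mapsto Z+B_s$, where $B$ is a Brownian motion and $Z$ is an independent standard normal variable. Its covariance is $1+\min\{s,s'\}$. The $L^2(C(S),\eta)$ inner product of two signed measures is therefore
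$$
(\mu,\nu)=\mu(S)\nu(S)+\int_0^1\mu((s,1])\,\nu((s,1])\,ds.
$$
This form is positive definite, so $\eta$ is nondegenerate. The map $\mu\mapsto(\mu(S),\mu((\cdot,1]))$ identifies the completion $H$ with $\R\times L^2(0,1)$. The operator $\Jay$ is characterized by $\int_S\Jay\xi\,d\mu=(\mu,\xi)$, and so
$$
\Jay(m,h)(s)=m+\int_0^sh .
$$
For $\mu,\nu\in\Pee$, these formulas give
\be\label{Jdiff}
\|\mu-\nu\|_H^2=\int_0^1(u-v)^2ds\qquad\text{and}\qquad\Jay(\mu-\nu)(s)=-\int_0^s(u-v).
\ee

We will call $\psi\in C(S)$ a {\it potential} for $\mu$ if
$$
\psi\le f(\cdot,\mu)\ \text{ on } S,\quad\text{with equality $\mu$ almost everywhere}.
$$
Since $G(\mu,\cdot)$ is linear, $\partial_\nu G(\mu,\mu)$ consists of the functions which differ from a potential by a constant. Thus $\mu$ is an equilibrium exactly when it has a constant potential. By \eqref{Jdiff}, the step \eqref{step} says that
\be\label{step2}
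u=u^0+\tau\psi'\quad\text{for some Lipschitz potential $\psi$ for $\mu$}.
\ee
Likewise, \eqref{flow} reads $\partial_tu+Au\ni0$, where
\be\label{Adef}
Au=\{-\psi':\psi\in H^1(0,1)\text{ is a potential for }\mu\}.
\ee
We will regard $A$ as a multivalued operator in $L^1(0,1)$, with domain contained in $\Pee$.

\subsection{Accretive operators}
An operator $A$ in a Banach space $E$ is {\it accretive} if $\|x-x'\|\le\|x-x'+\tau(y-y')\|$ whenever $y\in Ax$, $y'\in Ax'$ and $\tau>0$. We will use the following results of Crandall and Liggett \cite{CL} and B\'enilan; see \cite[Chapter 4]{Barbu}.

\begin{thm}\label{CLthm}
Suppose $A$ is accretive and that the closure $C$ of its domain lies in the range of $I+\tau A$ for every $\tau>0$. Set $R_\tau=(I+\tau A)^{-1}$.

$(i)$ For $z\in C$, $(R_\tau)^{\lceil t/\tau\rceil}z$ converges as $\tau\to0$, locally uniformly in $t\ge0$. The limits $T_tz$ form a continuous semigroup of nonexpansive maps of $C$.

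$(ii)$ If $z\in W^{1,1}_{\rm loc}([0,\infty);E)$ satisfies $\dot z+Az\ni0$ almost everywhere, then $z(t)=T_tz(0)$.

$(iii)$ With $[a,b]=\lim_{h\downarrow0}(\|a+hb\|-\|a\|)/h$, we have for $z\in C$ and $y\in Ax$
$$
\|T_tz-x\|\le\|z-x\|+\int_0^t[T_\rho z-x,-y]\,d\rho .
$$
\end{thm}

It follows that $z$ is a rest point of the semigroup if and only if $0\in Az$. Indeed, if $0\in Az$, every $R_\tau$ fixes $z$. Conversely, if $z$ is a rest point, we may take $x=R_1z$ and $y=z-x$ in $(iii)$. This gives $0\le-t\|z-x\|$, so $x=z$ and $0\in Az$.

\section{Rank-order games}\label{ranksect}
In this section we prove Theorem \ref{ThmOne}, so $g$ is continuous and satisfies \eqref{QC}. The reflection $(s,q)\mapsto(1-s,1-q)$ preserves these hypotheses. Statements about the action $1$ will therefore follow from their counterparts for the action $0$.

\subsection{A crossing inequality}
Ties at the ends of $S$ need separate care, as a player can leave them in only one direction. The following observation will handle them.

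\begin{lem}\label{avlem}
Suppose $h$ is continuous and quasiconcave on $[0,1]$ and $0\le m'\le m\le1$. If $\av_{[0,m']}h\ge c$ and $h(m)\ge c$, then $h\ge c$ on $[m',m]$. Consequently $\av_{[0,m]}h\ge c$, with strict inequality if $\av_{[0,m']}h>c$.
\end{lem}
\begin{proof}
There is $q\le m'$ with $h(q)\ge c$, and quasiconcavity gives $h\ge c$ on $[q,m]$. The remaining claims follow by integration, using the continuity of $h$ for the strict inequality when $m'=0$.
\end{proof}

\begin{lem}\label{potlem}
Let $\psi$ be a potential for $\mu$.

$(i)$ $\psi(s)\le g(s,u^-(s))$ for $s>0$, and $\psi(s)\le g(s,u(s))$ for $s<1$.

$(ii)$ If $s\in\spt\mu$ and $0<s<1$, then $g(s,q)=\psi(s)$ for all $q\in I_\mu(s)$.

$(iii)$ If $0\in\spt\mu$ and $q\in I_\mu(0)$, then $\av_{[0,q]}g(0,\cdot)\le\psi(0)$. If $1\in\spt\mu$ and $q\in I_\mu(1)$, then $\av_{[q,1]}g(1,\cdot)\le\psi(1)$.
\end{lem}
\begin{proof}
For $(i)$, approach $s$ from either side through points which are not atoms.

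Next note that $\psi=f(\cdot,\mu)$ at every point of $\spt\mu$. This is clear at atoms, and at other points it follows from the continuity of $f(\cdot,\mu)$ there. In $(ii)$, part $(i)$ and \eqref{QC} give $g(s,\cdot)\ge\psi(s)$ on $I_\mu(s)$. The average over this interval is $\psi(s)$, so equality holds throughout.

For $(iii)$, set $h=g(0,\cdot)$, $m=u(0)$ and $c=\psi(0)=\av_{[0,m]}h$. By $(i)$, $h(m)\ge c$. If $\av_{[0,q]}h>c$, Lemma \ref{avlem} would give $\av_{[0,m]}h>c$, which is false.
\end{proof}

The next proposition is our substitute for monotonicity. It compares costs only where two distribution functions cross.

\begin{prop}\label{cross}
Let $\psi$ and $\varphi$ be absolutely continuous potentials for $\mu$ and $\nu$. If $(a,b)$ is a component of the open set $O=\{s\in(0,1):u^-(s)>v(s)\}$, then
\be\label{ends}
\psi(a)\ge\varphi(a)\qquad\text{and}\qquad\psi(b)\le\varphi(b).
\ee
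As a result,
\be\label{Tacc}
\int_{\{u>v\}}(\psi'-\varphi')\,ds\le0.
\ee
\end{prop}
\begin{proof}
We have $u^-(a)\le v(a)$, either because $a=0$ or because $a\in(0,1)\setminus O$. Letting $s\downarrow a$ within $O$ gives $v(a)\le u(a)$. Thus $v(a)\in I_\mu(a)$. Moreover $a\in\spt\mu$, since otherwise $u^-(s)=u^-(a)\le v(s)$ for $s$ slightly larger than $a$. If $a>0$, Lemma \ref{potlem}$(ii)$ for $\mu$ and Lemma \ref{potlem}$(i)$ for $\nu$ give
$$
\psi(a)=g(a,v(a))\ge\varphi(a).
$$
If $a=0$, Lemma \ref{potlem}$(iii)$ gives $\psi(0)\ge f(0,\nu)\ge\varphi(0)$.

In the same way, $u^-(b)\in I_\nu(b)$ and $b\in\spt\nu$. Hence $\varphi(b)=g(b,u^-(b))\ge\psi(b)$ if $b<1$, and $\varphi(1)\ge f(1,\mu)\ge\psi(1)$ if $b=1$. This proves \eqref{ends}. The sets $O$ and $\{u>v\}$ differ by countably many points, so we obtain \eqref{Tacc} by summing over the components of $O$.
\end{proof}

\begin{rem}\label{samecost}
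If $\mu\ne\nu$, then $O$ is nonempty, possibly after exchanging $\mu$ and $\nu$. So by \eqref{ends}, all equilibria have the same constant potential.
\end{rem}

\subsection{Construction of the flow}
We solve \eqref{step2} by approximation with finite games, in the spirit of Dasgupta and Maskin \cite{DM}.

\begin{prop}\label{exist}
For each $\tau>0$ and $\mu^0\in\Pee$, there is $\mu\in\Pee$ satisfying \eqref{step2}. In addition,
\be\label{dense}
\int_0^1(u-u^0)^2ds\le2\tau\max|g|.
\ee
\end{prop}
\begin{proof}
Set $p_\mu(s)=\tau^{-1}\int_0^s(u-u^0)$, and note that $\mu\mapsto p_\mu$ is continuous from $\Pee$ to $C(S)$. Let $S_n=\{0,1/n,\dots,1\}$. For $s\in S_n$, the number $f(s,\mu)-p_\mu(s)$ depends continuously on $\mu$ in the simplex of probability measures on $S_n$. Kakutani's theorem then provides $\mu_n$ in this simplex and $c_n\in\R$ with
\be\label{gridineq}
p_{\mu_n}+c_n\le f(\cdot,\mu_n)\ \text{ on }S_n,\quad\text{with equality $\mu_n$ almost everywhere}.
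\ee
The $c_n$ are bounded. Along a subsequence, $\mu_n\to\mu$, $c_n\to c$, and the masses $\mu_n(\{0\})$ and $\mu_n(\{1\})$ converge. We claim that $\psi=p_\mu+c$ is a potential for $\mu$.

Integrating \eqref{gridineq} against $\mu_n$ and using \eqref{total}, we find $\int\psi\,d\mu=\int f(\cdot,\mu)\,d\mu$. So it suffices to check that $\psi(s)\le f(s,\mu)$ for every $s$. If $s$ is not an atom of $\mu$, choose $s_n\in S_n$ tending to $s$. Both endpoints of $I_{\mu_n}(s_n)$ tend to $u(s)$, and the inequality follows from \eqref{gridineq}. One-sided limits now show that $\psi$ satisfies the inequalities of Lemma \ref{potlem}$(i)$. By \eqref{QC}, these give $\psi(s)\le f(s,\mu)$ for all $s\in(0,1)$.

For $s=0$, let $m'=\lim\mu_n(\{0\})$ and $m=\mu(\{0\})$. Weak* convergence implies $m'\le m$. We have $\av_{[0,m']}g(0,\cdot)\ge\psi(0)$ by \eqref{gridineq}, and we just saw that $g(0,m)\ge\psi(0)$. Lemma \ref{avlem} gives $f(0,\mu)\ge\psi(0)$. The case $s=1$ is symmetric, so the claim holds.

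Finally, for any $\nu\in\Pee$,
\be\label{EVIstep}
\int_0^1(u-u^0)(u-v)\,ds=\tau\int_S\psi\,d(\nu-\mu)\le\tau\big(G(\mu,\nu)-G(\mu,\mu)\big).
\ee
The choice $\nu=\mu^0$ yields \eqref{dense}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOne}$(i)$]
Suppose $-\psi'\in Au$ and $-\varphi'\in Av$. By \eqref{Tacc},
$$
\int_0^1(u-v)_+\,ds\le\int_0^1\big((u-\tau\psi')-(v-\tau\varphi')\big)_+\,ds.
$$
Adding the same inequality with the roles exchanged shows that $A$ is accretive in $L^1(0,1)$. In particular, the solution of \eqref{step2} is unique. By Proposition \ref{exist}, the range of $I+\tau A$ contains $\Pee$, and by \eqref{dense} the domain of $A$ is dense in $\Pee$. So Theorem \ref{CLthm} applies with $C=\Pee$.

The inequality above shows that $R_\tau$, and hence $T_t$, does not increase the quantity \eqref{area}. This gives both the contraction property and the preservation of order. A solution of \eqref{flow} which is locally absolutely continuous in $H$ has its distribution function in $W^{1,1}_{\rm loc}([0,\infty);L^2(0,1))$, so it is a trajectory of $T_t$ by Theorem \ref{CLthm}$(ii)$.
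\end{proof}

\begin{rem}
Every trajectory $\zeta(t)=T_t\mu^0$ satisfies an integrated form of \eqref{flow}. Namely, for atomless $\nu$,
$$
\frac12\|\zeta(t)-\nu\|_H^2+\int_0^t\big(G(\zeta(\rho),\zeta(\rho))-G(\zeta(\rho),\nu)\big)d\rho\le\frac12\|\mu^0-\nu\|_H^2 .
$$
To see this, sum \eqref{EVIstep} over the steps and send $\tau\to0$, using \eqref{total} and the continuity of $G(\cdot,\nu)$ for atomless $\nu$. In particular, a player's total regret against such a $\nu$ never exceeds $1/2$.
\end{rem}

\subsection{Convergence}
A contraction semigroup may have periodic orbits, as in the example of \cite{Hynd}. We will exclude them by showing that if there is more than one equilibrium, there are enough equilibria to tell limit points apart.

\begin{lem}\label{splice}
Suppose $\mu\preceq\nu$ are equilibria and $0<r<1$. Let $\sigma$ be the measure whose quantile function $Z$ equals $X$ on $(0,r]$ and $Y$ on $(r,1)$. Then $\sigma$ is an equilibrium.
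\end{lem}
\begin{proof}
By Remark \ref{samecost}, $\mu$ and $\nu$ have the same constant potential $c$. Note that $\mu\preceq\sigma\preceq\nu$.

We first show $f(\cdot,\sigma)\ge c$. For $0<s<1$, Lemma \ref{potlem}$(i)$ and \eqref{QC} give $g(s,\cdot)\ge c$ on $[v^-(s),u(s)]$, and this interval contains $I_\sigma(s)$. For $s=0$, we have $\av_{[0,v(0)]}g(0,\cdot)\ge c$ and $g(0,u(0))\ge c$. By Lemma \ref{avlem}, $g(0,\cdot)\ge c$ on $[v(0),u(0)]$. As $\sigma(\{0\})$ lies in this interval, $f(0,\sigma)\ge c$. The case $s=1$ is symmetric.

Next, Lemma \ref{potlem}$(ii)$, applied to $\mu$ or to $\nu$, gives $g(Z(q),q)=c$ whenever $0<Z(q)<1$. If $\sigma$ has an atom at $0$, then so does $\mu$, and $I_\sigma(0)\subset I_\mu(0)$. Hence $f(0,\sigma)\le c$ by Lemma \ref{potlem}$(iii)$. Similarly, if $\sigma$ has an atom at $1$, comparison with $\nu$ gives $f(1,\sigma)\le c$. Now \eqref{total} implies $\int f(\cdot,\sigma)\,d\sigma\le c$, so $c$ is a potential for $\sigma$.
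\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOne}$(ii)$]
The rest points of $T_t$ are the zeros of $A$, which are the equilibria. Since $\delta_0\preceq T_h\delta_0$ for all $h\ge 0$ and order is preserved, $T_t\delta_0$ increases with $t$. It therefore converges to some $\underline\mu$, which is a rest point by continuity. In the same way, $T_t\delta_1$ decreases to an equilibrium $\overline\mu\succeq\underline\mu$. Denote their quantile functions by $\underline X$ and $\overline X$. For $0<r<1$, let $Z_r$ be the quantile function of the equilibrium obtained from $\underline\mu$ and $\overline\mu$ in Lemma \ref{splice}.

Now fix $\mu^0$, and let $X_t$ be the quantile function of $T_t\mu^0$. As $T_t$ does not increase \eqref{area}, the limit
$$
\ell(r)=\lim_{t\to\infty}\int_0^1(X_t-Z_r)_+\,dq
$$
exists for each $r$. Let $\mu$ be any limit point of $T_t\mu^0$ as $t\to\infty$. Since $T_t\delta_0\preceq T_t\mu^0\preceq T_t\delta_1$, its quantile function satisfies $\underline X\le X\le\overline X$. Consequently,
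$$
\ell(r)=\int_0^1(X-Z_r)_+\,dq=\int_0^r(X-\underline X)\,dq\qquad(0<r<1).
$$
These identities determine $X$. By compactness, $T_t\mu^0$ converges, and its limit is a rest point.

The fixed points of $R_\tau$ are also the equilibria, and $R_\tau$ does not increase \eqref{area}. So the same proof applies to its iterates.
\end{proof}

\begin{ex}
Hypothesis \eqref{QC} cannot simply be dropped. Let $g(s,q)=(q-1/2)^2$, so that players like to be ranked in the middle. Then $f(\cdot,\delta_b)$ equals $1/12$ at $b$ and $1/4$ elsewhere. If $\mu^0=\delta_a$, $\mu=\delta_b$ and $|a-b|\le\tau/6$, the function $\psi(s)=1/12+\tau^{-1}\int_b^s(u-u^0)$ is a potential for $\mu$. So \eqref{step} has many solutions, and a sequence of implicit steps can oscillate forever.
\end{ex}

\section{Speed of convergence}\label{speedsect}
We now consider games in which higher actions are more expensive. In addition to \eqref{QC}, we assume throughout this section that
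\be\label{R}
\begin{cases}
s\mapsto g(s,q)\text{ is strictly increasing for each }q>0,\\
g(0,q)\le g(0,0)=0\le g(1,q)\text{ for each }q\in[0,1].
\end{cases}
\ee
For $q>0$, there is then a unique $X^*(q)\in S$ with $g(X^*(q),q)=0$. For $\epsilon\ge0$, set
$$
U_\epsilon(s)=\max\{q:g(s,q)\ge-\epsilon\}.
$$
Since $g(s,0)\ge0$, quasiconcavity implies
\be\label{level}
g(s,q)\ge-\epsilon\quad\text{if and only if}\quad q\le U_\epsilon(s).
\ee
The function $U_\epsilon$ is nondecreasing and upper semicontinuous, and $U_\epsilon(1)=1$. We let $b_\epsilon$ be the first point at which it equals $1$. In particular, $U_0$ is the distribution function of a measure $\mu^*$, whose quantile function is $X^*$ by \eqref{level}.

\begin{lem}\label{unique}
The measure $\mu^*$ is the only equilibrium.
\end{lem}
\begin{proof}
We have $f(\cdot,\mu^*)\ge0$ by \eqref{level} and $G(\mu^*,\mu^*)=0$ by \eqref{total}. So $0$ is a potential for $\mu^*$. By Remark \ref{samecost}, it is a potential for any other equilibrium $\mu$. Lemma \ref{potlem}$(i)$ and \eqref{level} then give $u\le U_0$, that is, $X\ge X^*$. As $\int_0^1g(X(q),q)\,dq=0$, we must have $X=X^*$.
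\end{proof}

\subsection{Two transport estimates}
Formally, \eqref{claw} carries the graph of $u$ along the level curves of $g$, with velocity $(\dot s,\dot q)=(-g_q,g_s)$. A disturbance thus travels along the graph of $U_0$ and leaves at its upper end. We make this precise with the following lemma.

\begin{lem}\label{transport}
Suppose $\kappa:(a,b)\to(0,\infty)$ is measurable and $t>\int_a^b1/\kappa$. For each $n\ge 1$, let $D_0,\dots,D_n:[a,b]\to[0,1]$ be absolutely continuous functions, depending on $n$, with
$$
D_k(a)\le d\qquad\text{and}\qquad D_{k+1}+\tau\kappa D_{k+1}'\le D_k\ \text{ a.e.},\qquad\text{where }\tau=t/n.
$$
Then $\limsup_{n\to\infty}D_n(b)\le d$.
\end{lem}
\begin{proof}
Fix $\Lambda>0$ and set $\phi(x)=\int_a^x1/\kappa$. We claim $D_k\le d+(1+\tau\Lambda)^{-k}e^{\Lambda\phi}$. This is clear for $k=0$. If it holds for $k$, the function $E=D_{k+1}-d-(1+\tau\Lambda)^{-k-1}e^{\Lambda\phi}$ satisfies $E(a)\le0$ and $E+\tau\kappa E'\le0$ almost everywhere. So $E'<0$ almost everywhere on $\{E>0\}$, which forces $E\le0$. This proves the claim. It follows that $\limsup_nD_n(b)\le d+e^{\Lambda(\phi(b)-t)}$, and we let $\Lambda\to\infty$.
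\end{proof}

\begin{prop}\label{speed}
Let $\mu^0\in\Pee$, and let $u_t$ and $X_t$ be the distribution and quantile functions of $T_t\mu^0$.

$(i)$ Suppose $\epsilon\ge0$, $\kappa$ is measurable, and for almost every $s\in(0,b_\epsilon)$ we have $\kappa(s)>0$ and
$$
g(s,q)\le-\epsilon-\kappa(s)(q-U_\epsilon(s))\quad\text{for all }q\ge U_\epsilon(s).
$$
Then $u_t\le U_\epsilon$ for $t\ge\int_0^{b_\epsilon}1/\kappa$.

$(ii)$ Suppose $\lambda:(0,1)\to(0,\infty)$ is measurable, and for every $q\in(0,1)$,
$$
g(s,q)\ge\lambda(q)(s-X^*(q))\ \text{ for all } s\ge X^*(q),\qquad\av_{[q,1]}g(1,\cdot)\ge\lambda(q)(1-X^*(q)).
$$
Then $\int_0^1(X_t-X^*)_+\,dq\le r$ whenever $r\in[0,1]$ and $t\ge\int_r^11/\lambda$.
\end{prop}
\begin{proof}
By continuity in time, we may assume the inequalities for $t$ are strict. Let $\tau=t/n$ and $\mu_k=(R_\tau)^k\mu^0$. When $k$ is fixed, $\psi$ denotes the potential for $\mu_{k+1}$ with $u_{k+1}=u_k+\tau\psi'$.

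$(i)$ Set $D_k(x)=\int_0^x(u_k-U_\epsilon)_+\,ds$, and consider the open set
$$
O=\{s\in(0,1):u_{k+1}^-(s)>U_\epsilon(s)\}.
$$
By Lemma \ref{potlem}$(i)$ and \eqref{level}, $\psi<-\epsilon$ on $O$. So $\psi\le-\epsilon$ at the right endpoint of each component of $O$. At a left endpoint $a$ we have $u^-_{k+1}(a)\le U_\epsilon(a)$, and $a\in\spt\mu_{k+1}$ as in the proof of Proposition \ref{cross}. If $a>0$, then $\psi(a)=g(a,u_{k+1}^-(a))\ge-\epsilon$. If $a=0$, then $\psi(0)\ge g(0,0)\ge-\epsilon$ by Lemma \ref{potlem}$(iii)$. Therefore, for almost every $x\in(0,b_\epsilon)$,
\begin{align*}
D_{k+1}(x)-D_k(x)&\le\tau\int_{O\cap(0,x)}\psi'\,ds\le\tau(\psi(x)+\epsilon)\mathbf 1_O(x)\\
&\le\tau\big(g(x,u_{k+1}(x))+\epsilon\big)\mathbf 1_O(x)\le-\tau\kappa(x)D_{k+1}'(x).
\end{align*}
Lemma \ref{transport} with $d=0$ gives $u_t\le U_\epsilon$ almost everywhere on $(0,b_\epsilon)$. Both functions are right continuous and $U_\epsilon=1$ on $[b_\epsilon,1]$, so the inequality holds on $S$.

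$(ii)$ Since order is preserved, it is enough to treat $\mu^0=\delta_1$. Then $X_k\ge X^*$ for all $k$. Set $D_k(q)=\int_0^q(X_k-X^*)$. Fix $q\in(0,1)$ and let $x=X_{k+1}(q)$. Note that $\int_0^qX_k=\int_0^1(q-u_k)_+\,ds$ and $\{u_{k+1}<q\}=[0,x)$. Hence
$$
D_{k+1}(q)-D_k(q)\le\int_0^x(u_k-u_{k+1})\,ds=-\tau(\psi(x)-\psi(0)).
$$
We claim that $\psi(x)-\psi(0)\ge\lambda(q)(x-X^*(q))$. If $x=0$, both sides vanish. Otherwise we use $\psi(0)\le f(0,\mu_{k+1})\le0$ together with Lemma \ref{potlem}, which gives $\psi(x)=g(x,q)$ if $x<1$ and $\psi(1)\ge\av_{[q,1]}g(1,\cdot)$ if $x=1$. The claim follows from the hypotheses on $\lambda$.

Thus $D_{k+1}+\tau\lambda D_{k+1}'\le D_k$ almost everywhere. As $D_k(r)\le r$, we conclude by applying Lemma \ref{transport} on $[r,1]$.
\end{proof}

\subsection{Convergence in finite time}
The all-pay auction has $g(s,q)=s-q^{N-1}$. The next theorem shows that its flow is at equilibrium from time $2$ on, for any number of players. It also allows nonlinear costs of effort.

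\begin{thm}\label{ThmThree}
Suppose $g\in C^1([0,1]^2)$ satisfies \eqref{R}, is concave in $q$, and $g_s\ge\gamma$ for a constant $\gamma>0$. Then
$$
T_t\mu^0=\mu^*\qquad\text{for all }\mu^0\in\Pee\text{ and }t\ge2/\gamma.
$$
\end{thm}
\begin{proof}
For $0<s<b_0$, we have $g(s,0)>0>g(s,1)$. By concavity, $\kappa(s)=-g_q(s,U_0(s))$ is positive and satisfies the hypothesis of Proposition \ref{speed}$(i)$ with $\epsilon=0$. The implicit function theorem gives $U_0'=g_s/\kappa\ge\gamma/\kappa$, so $\int_0^{b_0}1/\kappa\le1/\gamma$. Hence $X_t\ge X^*$ for $t\ge1/\gamma$.

Since $g(1,\cdot)$ is concave and nonnegative,
$$
\av_{[q,1]}g(1,\cdot)\ge\frac12g(1,q)\ge\frac\gamma2(1-X^*(q)).
$$
So Proposition \ref{speed}$(ii)$ applies with $\lambda=\gamma/2$ and $r=0$. It gives $X_t\le X^*$ for $t\ge2/\gamma$.
\end{proof}

The constant $2$ cannot be improved; see appendix \ref{exsect}.

\section{Auctions with private values}\label{valuesect}
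Fix $w$ as in \eqref{wcond} and a quantile function $\theta:(0,1)\to[0,1]$. We will show that $\widetilde G$ has the same flow as the rank-order game with
\be\label{gauction}
g(s,q)=s\,w(q)-\Theta(q),\qquad\Theta(q)=\int_0^q\theta(p)w'(p)\,dp.
\ee
Here $g_q=(s-\theta(q))w'(q)$ almost everywhere. As $\theta$ is nondecreasing, $g(s,\cdot)$ is first nondecreasing and then nonincreasing, so \eqref{QC} holds. Moreover, $g(0,\cdot)$ is nonincreasing and $g(1,\cdot)$ is nondecreasing, and \eqref{R} follows. Quasiconcavity, rather than monotonicity in $q$, is what allows us to include players who start out bidding above their values.

\subsection{Reduction to a rank-order game}
The main step in the next proof is Myerson's derivation of the payment identity \cite{Myerson}.

\begin{prop}\label{reduce}
Let $G$ be the rank-order game defined by \eqref{gauction}. Then
$$
\partial_\nu\widetilde G(\mu,\mu)=\partial_\nu G(\mu,\mu)\qquad\text{for every }\mu\in\Pee.
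$$
\end{prop}
\begin{proof}
Write $\bar w(s)=\av_{I_\mu(s)}w$ and $\Gamma=\{(s,q):s\in S,\ q\in I_\mu(s)\}$. For $\psi\in C(S)$, consider the following statements.
\begin{enumerate}
\item[(a)] For almost every $r$, $X(r)$ maximizes $(\theta(r)-s)\bar w(s)+\psi(s)$ over $s\in S$.
\item[(b)] For almost every $r$, $(X(r),r)$ maximizes $(\theta(r)-s)w(q)+\psi(s)$ over $(s,q)\in\Gamma$.
\item[(c)] After a constant is added to $\psi$, we have $\psi(s)\le g(s,q)$ on $\Gamma$ and $\psi(X(r))=g(X(r),r)$ for almost every $r$.
\end{enumerate}

{\it Step 1: $\psi\in\partial_\nu\widetilde G(\mu,\mu)$ if and only if {\rm(a)} holds.} Since $\bar w$ is nondecreasing, the rearrangement inequality shows that the minimum in \eqref{Gtilde} is attained by the law of $(\theta(r),Y(r))$, with $r$ uniform on $(0,1)$. So $\psi\in\partial_\nu\widetilde G(\mu,\mu)$ exactly when the law of $(\theta(r),X(r))$ maximizes
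$$
\int\big((\vartheta-s)\bar w(s)+\psi(s)\big)d\pi(\vartheta,s)
$$
among all $\pi$ with the given law of values. This clearly follows from (a). Conversely, the supremum in (a) may be taken over the countable set of rationals and atoms of $\mu$ in $S$. If (a) fails, a single bid is therefore strictly better than $X(r)$ on a set of $r$ of positive measure, and switching to it there increases the integral.

{\it Step 2: {\rm(a)} and {\rm(b)} are equivalent.} The two suprema agree. Indeed, the one in (a) is at most the one in (b) by averaging. For the reverse inequality, let $(s,q)\in\Gamma$. If $\theta(r)>s$, then $s<1$ and $\bar w(s')\ge w(q)$ for $s'>s$, so we let $s'\downarrow s$. If $\theta(r)<s$ we let $s'\uparrow s$, and if $\theta(r)=s$ we use $s$ itself.

Now let $s=X(r)$. If $s$ is not an atom or $\theta(r)=s$, the values attained in (a) and (b) also agree. In the remaining case we may assume, after discarding countably many $r$, that $r$ is interior to $I_\mu(s)$. As $w$ is strictly increasing, one endpoint of $I_\mu(s)$ then gives a value strictly larger than both. So neither maximum is attained for this $r$.

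{\it Step 3: {\rm(b)} and {\rm(c)} are equivalent.} If $\psi(X(r))=g(X(r),r)$, the maximality in (b) can be rewritten as
\be\label{rewrite}
\psi(s)\le g(s,q)+\int_q^r(\theta(r)-\theta(p))w'(p)\,dp\qquad\text{for }(s,q)\in\Gamma.
\ee
The integral is nonnegative whichever of $q,r$ is larger. Thus (c) implies (b).

Suppose (b) holds for all $r$ in a set $Q$ of full measure, and put $m(r)=X(r)w(r)-\psi(X(r))$. For $r<r'$ in $Q$, we test each of $(X(r),r)$ and $(X(r'),r')$ against the other to get
$$
\theta(r)(w(r')-w(r))\le m(r')-m(r)\le\theta(r')(w(r')-w(r)).
$$
Summing over finer and finer partitions by points of $Q$ shows that $m-\Theta$ is constant on $Q$. After adding a constant to $\psi$, we have $m=\Theta$ on $Q$, which says $\psi(X(r))=g(X(r),r)$. Letting $r\to q$ within $Q$ in \eqref{rewrite} gives $\psi(s)\le g(s,q)$ on $\Gamma$.

{\it Step 4: {\rm(c)} holds if and only if $\psi\in\partial_\nu G(\mu,\mu)$.} A function with the properties in (c) is a potential, by \eqref{fdef} and \eqref{total}. Conversely, let $\psi$ be a potential. Then Lemma \ref{potlem}$(i)$ gives $\psi(s)\le g(s,q)$ on $\Gamma$. Here we use \eqref{QC} for $0<s<1$, and the monotonicity of $g(0,\cdot)$ and $g(1,\cdot)$ at the endpoints. By \eqref{total}, $\psi(X(r))$ and $g(X(r),r)$ have the same integral, so they agree almost everywhere.
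\end{proof}

With $\psi=0$, statement (a) says that bidding $X(r)$ with value $\theta(r)$ is a best response for almost every $r$. So the equilibria of $\widetilde G$ are the bid distributions of symmetric Bayes--Nash equilibria.

\subsection{Rates of convergence}
\begin{proof}[Proof of Theorem \ref{ThmTwo}]
By Proposition \ref{reduce}, $G$ and $\widetilde G$ have the same flow, implicit steps and equilibria. Theorem \ref{ThmOne} and Lemma \ref{unique} therefore apply, and $X^*=\Theta/w$. Note that
\be\label{gfactor}
g(s,q)=w(q)(s-X^*(q))\qquad(q>0).
\ee
Fix $r$ and a finite $t\ge\int_r^11/w$. Since $w$ is $C^1$, the integral can be finite only if $w(r)>0$.

As $g(1,\cdot)$ is nondecreasing, \eqref{gfactor} shows that Proposition \ref{speed}$(ii)$ applies with $\lambda=w$. Hence
\be\label{half1}
\int_0^1(X_t-X^*)_+\,dq\le r.
\ee

For the other direction, let $\epsilon=w(r)-w(0)$ and $U=U_\epsilon$. Since $\theta\le1$, we have $g(s,r)\ge-\epsilon$, and so $U\ge r$. Let $0<s<b_\epsilon$. Then $U(s)<1$ and $g(s,U(s))=-\epsilon$. Also $U(s)>0$, because either $r>0$ or $g(s,0)=sw(0)>0$. In particular, $w'(U(s))>0$. Define
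$$
\kappa(s)=\big(\theta(U(s)+)-s\big)\,w'(U(s)).
$$
This is minus the right derivative of $g(s,\cdot)$ at $U(s)$, so $\kappa(s)\ge0$ by the definition of $U$. For $q>U(s)$, both factors of $(\theta(q)-s)w'(q)$ are then nonnegative and nondecreasing. It follows that
$$
g(s,q)\le-\epsilon-\kappa(s)(q-U(s))\qquad\text{for }q\ge U(s).
$$

At almost every $s\in(0,b_\epsilon)$, the monotone function $U$ has a finite derivative. Differentiating $s\,w(U(s))-\Theta(U(s))=-\epsilon$ from the right at such a point gives $w(U(s))=\kappa(s)U'(s)$. Thus $\kappa>0$ almost everywhere, and
$$
\int_0^{b_\epsilon}\frac{ds}{\kappa(s)}=\int_0^{b_\epsilon}\frac{U'(s)}{w(U(s))}\,ds\le\int_r^1\frac{dq}{w(q)}\le t.
$$
The first inequality holds because the derivative of the nondecreasing function $s\mapsto\int_r^{U(s)}1/w$ integrates to at most its increment. Proposition \ref{speed}$(i)$ now gives $u_t\le U$. So $q\le U(X_t(q))$, and by \eqref{level} and \eqref{gfactor},
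\be\label{half2}
X^*(q)-X_t(q)\le\frac{w(r)-w(0)}{w(q)}\qquad(0<q<1).
\ee
Together, \eqref{half1} and \eqref{half2} prove \eqref{rate}.

The choice $r=0$ gives $(ii)$. For $(i)$, let $w(q)=q^{N-1}$. The right side of \eqref{rate} is then
$$
2r+\int_r^1(r/q)^{N-1}dq.
$$
If $N=2$, we take $r=e^{-t}$, and this equals $(2+t)e^{-t}$. If $N\ge3$, it is at most $3r$, and we take $r=(1+(N-2)t)^{-1/(N-2)}$.
\end{proof}

\appendix

\section{A finite grid of actions}
Each implicit step is itself an equilibrium problem. Here we show that ordinary projected gradient descent in $H$ also locates the equilibrium, up to the mesh size, if players evaluate ties pessimistically. We assume \eqref{QC} and \eqref{R}, and that $g$ is $L$-Lipschitz in $q$. This covers \eqref{allpay} and \eqref{gauction}.

Let $s_i=i/n$ for $i=0,\dots,n$. A mixed strategy on this grid corresponds to a vector $u$ with $0\le u_0\le\dots\le u_{n-1}\le1$, and we set $u_{-1}=0$ and $u_n=1$. Assign to the action $s_i$ the cost
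$$
\psi_i(u)=\max\{g(s_i,q):u_{i-1}\le q\le u_i\}.
$$
Given $\mu^k$, let $\mu^{k+1}$ minimize
$$
\sum_{i=0}^n\psi_i(u^k)\,\nu(\{s_i\})+\frac1{2\tau}\|\nu-\mu^k\|_H^2
$$
over mixed strategies $\nu$ on the grid. By \eqref{Jdiff} and a summation by parts,
$$
u^{k+1}=\Pi\big(M(u^k)\big),\qquad M_i(u)=u_i+\tau n\big(\psi_{i+1}(u)-\psi_i(u)\big),
$$
where $\Pi$ is the Euclidean projection onto the nondecreasing vectors in $[0,1]^n$. The map $M$ is Godunov's scheme for \eqref{claw}, and the argument below uses its well-known monotonicity \cite{CM}.

\begin{prop}
Suppose $2\tau nL\le1$. For any initial strategy on the grid, every limit point $\mu$ of $(\mu^k)$ satisfies
\be\label{gridbound}
X^*-\frac1n\le X\le X^*.
\ee
\end{prop}
\begin{proof}
If $u\le v$, the definition of $\psi_i$ gives
$$
\psi_{i+1}(v)\ge\psi_{i+1}(u)-L(v_i-u_i)\qquad\text{and}\qquad\psi_i(v)\le\psi_i(u)+L(v_i-u_i).
$$
Hence $M(u)\le M(v)$. The map $\Pi$ also preserves order, since $\Pi_i(y)$ is the truncation to $[0,1]$ of $\max_{j\le i}\min_{l\ge i}(y_j+\dots+y_l)/(l-j+1)$; see \cite{BBBB}. So the orbits of $\delta_0$ and $\delta_1$ converge monotonically to fixed points, and every other orbit lies between these two. It remains to prove \eqref{gridbound} for a fixed point $\mu$.

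At a fixed point, $\psi_i=c:=\min_j\psi_j$ for every action in the support. We have $\psi_0=0$ by \eqref{R}, while the lowest action in the support has $\psi_i\ge g(s_i,0)\ge0$. Thus $c=0$. Suppose $X(q)=s_i$. Then $g(s_i,q)\le\psi_i=0$, so $s_i\le X^*(q)$. If $i=n$, we are done. Otherwise, $\psi_{i+1}\ge0$ and \eqref{level} give $q\le u_i\le U_0(s_{i+1})$, that is, $X^*(q)\le s_i+1/n$.
\end{proof}

\section{Some exact trajectories}\label{exsect}
By Theorem \ref{ThmOne}$(i)$, we can verify a trajectory which is absolutely continuous in $H$ by exhibiting potentials with $\partial_tu=\psi'$.

\par {\bf A first-price auction}. Take two bidders with uniform values, so that $g(s,q)=sq-q^2/2$. Suppose each bids a fraction $a(t)\in(0,1]$ of her value. Then $u=\min\{1,s/a\}$. A potential is given by $\psi(s)=g(s,s/a)$ on $[0,a]$, extended by a constant on $[a,1]$. The equation $\partial_tu=\psi'$ reduces to $\dot a=1-2a$. So
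$$
a(t)=\tfrac12+\big(a(0)-\tfrac12\big)e^{-2t},
$$
and the players learn to bid half their value.

\par {\bf An all-pay auction, from above}. Let $g(s,q)=s-q$, whose equilibrium is Lebesgue measure. For $0\le t\le2$, set
$$
u(t,s)=\min\{s,t/2\}\quad(s<1),\qquad\psi(s)=\tfrac12(s-t/2)_+.
$$
The cost is $(s-t/2)_+$ for $s<1$, and it is $\frac12(1-t/2)$ at the atom $s=1$. So $\psi$ is a potential, and $\partial_tu=\psi'$. This is the trajectory of $\delta_1$. It first reaches equilibrium at $t=2$, which shows that the bound in Theorem \ref{ThmThree} is sharp.

\par {\bf An all-pay auction, from below}. In the same game, fix $K>0$ and set
$$
u(t,s)=\min\{1,\,s+K(s-t)_+\}\qquad(0\le t\le1).
$$
The function equal to $s-u(t,s)$ on the support and constant to its right is a potential, and its derivative is $\partial_tu$. Sending $K\to\infty$ and using the contraction property, we find
$$
T_t\delta_0=\mathbf 1_{[0,t]}\,ds+(1-t)\,\delta_t\qquad(0\le t\le1).
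$$
The players in the atom keep outbidding one another, and they leave the equilibrium behind them as they go. This path moves a distance of order $\sqrt h$ in $H$ during a time $h$, so it is not absolutely continuous in $H$. This is why we constructed the flow from implicit steps.

\begin{thebibliography}{99}

\bibitem{AB} M.~\c{S}. Ahunbay and M.~Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. In {\it Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem{BB} J.-B. Baillon and H.~Br\'ezis. Une remarque sur le comportement asymptotique des semigroupes non lin\'eaires. {\it Houston J. Math.}, 2:5--7, 1976.

\bibitem{Barbu} V.~Barbu. {\it Nonlinear Differential Equations of Monotone Types in Banach Spaces}. Springer, 2010.

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. {\it Statistical Inference under Order Restrictions}. Wiley, 1972.

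\bibitem{BEVZ} E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang. Kullback--Leibler mirror-prox for measure-valued variational inequalities and mean-field equilibria. arXiv:2608.10293, 2026.

\bibitem{BLOPW} M.~Bichler, S.~B. Lunowa, M.~Oberlechner, F.~R. Pieroth, and B.~Wohlmuth. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398, 2023.

\bibitem{BBL} F.~Bolley, Y.~Brenier, and G.~Loeper. Contractive metrics for scalar conservation laws. {\it J. Hyperbolic Differ. Equ.}, 2:91--107, 2005.

\bibitem{BJ} K.~Burdett and K.~L. Judd. Equilibrium price dispersion. {\it Econometrica}, 51:955--969, 1983.

\bibitem{Crandall} M.~G. Crandall. The semigroup approach to first order quasilinear equations in several space variables. {\it Israel J. Math.}, 12:108--132, 1972.

\bibitem{CL} M.~G. Crandall and T.~M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. {\it Amer. J. Math.}, 93:265--298, 1971.

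\bibitem{CM} M.~G. Crandall and A.~Majda. Monotone difference approximations for scalar conservation laws. {\it Math. Comp.}, 34:1--21, 1980.

\bibitem{DM} P.~Dasgupta and E.~Maskin. The existence of equilibrium in discontinuous economic games, I: Theory. {\it Rev. Econom. Stud.}, 53:1--26, 1986.

\bibitem{DZ} P.~Dvurechensky and J.-J. Zhu. Analysis of kernel mirror prox for measure optimization. arXiv:2403.00147, 2024.

\bibitem{FO} D.~Friedman and D.~N. Ostrov. Conspicuous consumption dynamics. {\it Games Econom. Behav.}, 64:121--145, 2008.

\bibitem{HS} E.~Hopkins and R.~M. Seymour. The stability of price dispersion under seller and consumer learning. {\it Internat. Econom. Rev.}, 43:1157--1190, 2002.

\bibitem{Hynd} R.~Hynd. Evolution of mixed strategies in monotone games. {\it SIAM J. Optim.}, 33(4), 2023. arXiv:2203.01518.

\bibitem{Kruzhkov} S.~N. Kruzhkov. First order quasilinear equations in several independent variables. {\it Mat. Sb.}, 81:228--255, 1970.

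\bibitem{KSS} R.~Kumar, J.~Schneider, and B.~Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. In {\it Proceedings of the ACM Conference on Economics and Computation}, 2024.

\bibitem{Lahkar} R.~Lahkar. The dynamic instability of dispersed price equilibria. {\it J. Econom. Theory}, 146:1796--1827, 2011.

\bibitem{MW} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. {\it Math. Oper. Res.}, 10:619--632, 1985.

\bibitem{Myerson} R.~B. Myerson. Optimal auction design. {\it Math. Oper. Res.}, 6:58--73, 1981.

\bibitem{Varian} H.~R. Varian. A model of sales. {\it Amer. Econom. Rev.}, 70:651--659, 1980.

\end{thebibliography}

\end{document}
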